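\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Fluctuations of an isolated eigenvector]{A short proof of the central
limit theorem for an isolated eigenvector of a Gaussian matrix with an
external source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_t=A+H_t$, where $A$ is a deterministic symmetric matrix and $H$ is a
symmetric Brownian motion. Allez, Bun and Bouchaud showed that, as long as a
spike of $A$ stays out of the bulk, the overlap between its initial and
perturbed eigenvectors has Gaussian fluctuations conditionally on the
eigenvalue paths. We give a short proof of this theorem. The power sums of
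the inverse distances from the spike to the other eigenvalues obey a
triangular system of differential equations, up to vanishing errors. One more
linear equation gives the bracket of the martingale which drives the overlap.
The argument needs no limiting density, no resolvent and no higher moment of
the overlap. It assumes only that seven power sums converge at time zero,
holds at every time below the critical one, and yields the variance in closed
form. Separately, we recover the weak limit of the local density of an
eigenstate of $A$, when its eigenvalue and the spectral distribution of $A$
converge.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a deterministic real symmetric $N\times N$ matrix, and set
\begin{align*}
X_t:=A+H_t\,.
\end{align*}
Here $H_t$ is symmetric, $H_0=0$, and the entries $H_t(kl)$, $k\le l$, are
independent Brownian motions with variances $(1+\delta_{kl})t/N$. We write
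$\lambda_1(t)\ge\dots\ge\lambda_N(t)$ for the eigenvalues of $X_t$,
$|\psi_k^t\rangle$ for its unit eigenvectors, and $a_k:=\lambda_k(0)$. The
$\sigma$-field generated by the eigenvalue paths is called $\Lambda$, and
$[\,\cdot\,]:=\E(\,\cdot\,|\Lambda)$.

If $a_j$ is a spike, that is, an eigenvalue away from the rest of the
spectrum, the overlap $\langle\psi_j^0|\psi_j^t\rangle$ remains of order one
until the bulk reaches $\lambda_j(t)$. Its limit was found for general
deformed Wigner matrices by Capitaine \cite{C}. Allez, Bun and Bouchaud
\cite[Section 4.3]{ABB} obtained a central limit theorem for this overlap,
valid for almost every realization of the eigenvalue paths. They first pass
to the limit in the evolution equations of the spectral density, of the spike
and of the transverse overlaps. They then identify the Gaussian law through a
recursion on all the moments, or through an equation for the characteristic
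function. Both versions replace a random sum of transverse overlaps by its
mean. The concentration of that sum will be part of our proof.

Later work concerns the unconditional law of the overlap. Capitaine and
Donati-Martin \cite{CD} treat complex deformed Wigner matrices, by means of a
functional limit theorem for the resolvent and the Helffer--Sj\"ostrand
formula. See \cite{BCH} for finite rank perturbations of generalized Wigner
matrices and \cite{BWZ} for the critical regime. An unconditional limit
theorem does not give the conditional one, in which the centering
$[\langle\psi_j^0|\psi_j^t\rangle]$ is itself random.

We will see that the conditional theorem follows from It\^o's formula applied
to finitely many scalar quantities. The only information needed on $A$ is the
following.

\begin{hypothesis}\label{hyp}
The eigenvalue $a_j$ of $A=A_N$ (where $j$ may depend on $N$) is simple, and
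the limits
\begin{align*}
\kappa_p:=\lim_{N\to\infty}\frac1N\sum_{k\ne j}\frac1{(a_j-a_k)^p}\,,
\qquad p=2,\dots,8,
\end{align*}
exist and are finite.
\end{hypothesis}

This holds whenever $a_j\to a$, the other eigenvalues stay at a distance from
$a$ which is bounded below, and the spectral distribution of $A$ converges
weakly to a probability measure $\mu_A$. In that case
$\kappa_p=\int(a-x)^{-p}\mu_A(dx)$. In particular it holds for each spike in
\cite[Hypothesis 1]{ABB}, and for each simple spike of the factor model
considered there.

\begin{theorem}\label{thm-clt}
Assume Hypothesis \ref{hyp}, put $f(s):=1-\kappa_2s$, and fix $t>0$ with
$f(t)>0$. Choose $s\mapsto|\psi_j^s\rangle$ continuous. Then, almost surely,
$\langle\psi_j^0|\psi_j^t\rangle$ and $[\langle\psi_j^0|\psi_j^t\rangle]$
tend to $\sqrt{f(t)}$, and the conditional law given $\Lambda$ of
\begin{align*}
\sqrt N\,\Big(\langle\psi_j^0|\psi_j^t\rangle
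-\big[\langle\psi_j^0|\psi_j^t\rangle\big]\Big)
\end{align*}
converges weakly to the centered Gaussian law with variance
\begin{align}\label{variance}
\gamma(t)=\frac{\kappa_4\,t^2}{2f(t)}+\frac{\kappa_3^2\,t^3}{3f(t)^2}\,.
\end{align}
\end{theorem}

The almost sure statements hold however the matrices of different sizes are
coupled. In the setting of \cite{ABB}, the bulk reaches the spike at time
$1/\kappa_2$, and \eqref{variance} is the value of the integral which defines
the variance there. Theorem \ref{thm-clt} thus contains their theorem.

From \cite{ABB} we keep the eigenvector flow, the exponential formula for the
conditional mean, and the two sums (called $S_2$ and $T$ below) which govern
the variance. What we add is that these sums belong to a finite closed system,
so that they can be computed with no knowledge of the limiting spectrum. The
same system keeps the other eigenvalues away from the spike, and no theorem on
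the absence of outliers is required. The system closes because the spike
travels along a characteristic of the Burgers equation. In this sense the
argument is a real-variable relative of the method of characteristics, which
goes back to Pastur \cite{P} and was applied to eigenvectors by von Soosten
and Warzel \cite{SW}. The symmetrization of double sums is the usual one for
the Dyson Brownian motion \cite{RS}.

The paper is organized as follows. Section \ref{sec-traj} describes the
eigenvalues as seen from the spike, and section \ref{sec-isolated} completes
the proof of Theorem \ref{thm-clt}. The remainder is not used in that proof.
Section \ref{sec-bulk} recovers the formula of \cite{ABB} for the mean squared
overlaps in the bulk, in the sense of weak convergence. The appendix
translates our critical time and variance into the notation of \cite{ABB}.

\section{Trajectories seen from the spike}\label{sec-traj}

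\subsection{The diffusion equations}

We recall the classical description of the flow \cite{D,Bru}; see
\cite[Section 4.3]{AGZ} and \cite[Section 2]{BY}. Almost surely, the spectrum
of $X_s$ is simple for all $s>0$. Choose the eigenvectors progressively
measurable, with $|\psi_j^s\rangle$ continuous. By L\'evy's theorem,
\begin{align*}
dB_k:=\sqrt{N/2}\,\langle\psi_k^s|dH_s|\psi_k^s\rangle\,,\qquad
dW_{kl}=dW_{lk}:=\sqrt N\,\langle\psi_k^s|dH_s|\psi_l^s\rangle\quad(k<l)
\end{align*}
define independent standard Brownian motions. Put
$x_k:=\langle\psi_j^0|\psi_k^s\rangle$ and $u_k:=x_k^2$, so that
$\sum_ku_k=1$. Second order perturbation theory gives, for $s>0$,
\begin{align}
d\lambda_k&=\sqrt{\frac2N}\,dB_k
 +\frac1N\sum_{l\ne k}\frac{ds}{\lambda_k-\lambda_l}\,,\label{dyson}\\
dx_j&=\frac1{\sqrt N}\sum_{k\ne j}\frac{x_k\,dW_{jk}}{\lambda_j-\lambda_k}
 -\frac{x_j}{2N}\sum_{k\ne j}\frac{ds}{(\lambda_j-\lambda_k)^2}\,,
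 \label{eq-x}\\
du_k&=\frac2{\sqrt N}\sum_{l\ne k}\frac{x_kx_l\,dW_{kl}}{\lambda_k-\lambda_l}
 +\frac1N\sum_{l\ne k}\frac{u_l-u_k}{(\lambda_k-\lambda_l)^2}\,ds\,.
 \label{eq-u}
\end{align}
Equation \eqref{dyson} has a unique strong solution, even if $A$ has multiple
eigenvalues \cite[Proposition 4.3.5]{AGZ}. The eigenvalue paths are therefore
functions of the $B_k$, and the $W_{kl}$ remain Brownian motions when
$\Lambda$ is added to the filtration at time $0$.

\subsection{Negligible terms}

The time $t$ is fixed, and $C$ denotes constants independent of $N$. For two
processes depending on $N$, write $Y\approx Z$ if
\begin{align*}
\sum_N\PP\Big(\sup_{s\le t}|Y_s-Z_s|>\varepsilon\Big)<\infty
\qquad\text{for every }\varepsilon>0\,.
\end{align*}
Convergence in this sense to deterministic continuous functions is preserved
by continuous operations and by integration in time. We use two further facts.
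\begin{itemize}
\item[(a)] A continuous local martingale $L$ with $L_0=0$ and bracket at most
$CN^{-c}$, $c>0$, satisfies $L\approx0$. Indeed, the exponential inequality
\cite[Chapter IV]{RY} bounds the $N$-th term of the series by
$2\exp(-\varepsilon^2N^c/2C)$.
\item[(b)] If $Y\approx0$, then almost surely $Y_t\to0$ and
$\PP(|Y_t|>\varepsilon\,|\Lambda)\to0$ for all $\varepsilon>0$. The first
claim is the Borel--Cantelli lemma. For the second, the sum over $N$ of these
conditional probabilities has finite expectation.
\end{itemize}

\subsection{Evolution of the inverse gaps at finite $N$}

Until the end of section \ref{sec-isolated}, the indices $k,l$ are different
from $j$. Define
\begin{align*}
r_k:=\frac1{\lambda_j-\lambda_k}\,,\qquad r_*:=\max_k|r_k|\,,\qquad
S_p:=\frac1N\sum_kr_k^p\,.
\end{align*}
Both of our computations rest on the identity
\begin{align}\label{key}
\frac1{\lambda_k-\lambda_l}=\frac{r_kr_l}{r_k-r_l}\,.
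\end{align}
By \eqref{dyson} and \eqref{key},
\begin{align*}
d(\lambda_j-\lambda_k)=\sqrt{\frac2N}\,(dB_j-dB_k)
+\frac1N\Big(2r_k-\sum_{l\ne k}\frac{r_l^2}{r_k-r_l}\Big)ds\,,
\end{align*}
and It\^o's formula gives
\begin{align}\label{eq-r}
d(r_k^p)=p\sqrt{\frac2N}\,r_k^{p+1}(dB_k-dB_j)
+\frac pN\sum_{l\ne k}\frac{r_k^{p+1}r_l^2}{r_k-r_l}\,ds
+\frac{2p^2}N\,r_k^{p+2}\,ds\,.
\end{align}
We average over $k$ and pair the terms $(k,l)$ and $(l,k)$. The denominators
disappear, since
\begin{align*}
\frac{r_k^{p+1}r_l^2-r_l^{p+1}r_k^2}{r_k-r_l}
=\sum_{i=2}^pr_k^i\,r_l^{p+2-i}\,.
\end{align*}
Adding and subtracting the terms $k=l$, we obtain for $p\ge2$
\begin{align}\label{eq-S}
dS_p=\frac p2\sum_{i=2}^pS_iS_{p+2-i}\,ds
+\frac{p(3p+1)}{2N}S_{p+2}\,ds
+\frac{p\sqrt2}{N^{3/2}}\sum_kr_k^{p+1}(dB_k-dB_j)\,.
\end{align}
The $r_k$ are continuous on $[0,t]$, so this equation holds from $s=0$ on,
even if some of the $a_k$ coincide.

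\subsection{The power sums in the large $N$ limit}

Dropping the last two terms of \eqref{eq-S} leaves the system
\begin{align}\label{ode}
\dot\sigma_p=\frac p2\sum_{i=2}^p\sigma_i\sigma_{p+2-i}\,,\qquad
\sigma_p(0)=\kappa_p\,,\qquad p=2,\dots,8\,.
\end{align}
It begins with $\dot\sigma_2=\sigma_2^2$, $\dot\sigma_3=3\sigma_2\sigma_3$ and
$\dot\sigma_4=4\sigma_2\sigma_4+2\sigma_3^2$. In terms of $q(s):=s/f(s)$,
which satisfies $\dot q=f^{-2}$, we find
\begin{align}\label{sigma}
\sigma_2=\frac{\kappa_2}f\,,\qquad\sigma_3=\frac{\kappa_3}{f^3}\,,\qquad
\sigma_4=\frac{\kappa_4+2\kappa_3^2\,q}{f^4}\,.
\end{align}
For $p\ge3$ the $p$-th equation is linear in $\sigma_p$, with coefficients
given by the preceding ones. Hence the whole solution exists on $[0,t]$.

Let $\tau$ be the first time at which
$\max_{2\le p\le8}|S_p-\sigma_p|\ge1$, or $t$ if that is smaller. For large
$N$ we have $\tau>0$, and on $[0,\tau]$
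\begin{align}\label{apriori}
r_*\le(NS_8)^{1/8}\le CN^{1/8}\,,\qquad
\frac1N\sum_k|r_k|^p\le1+S_8\le C\quad(2\le p\le8)\,.
\end{align}
Up to time $\tau$, the second drift term in \eqref{eq-S} and the bracket of
the martingale term thus grow at a rate at most $Cr_*^2/N\le CN^{-3/4}$. By
(a), both terms are negligible when stopped at $\tau$. The right hand side of
\eqref{ode} is Lipschitz on bounded sets, so Gronwall's lemma gives
$(S_p-\sigma_p)(\cdot\wedge\tau)\approx0$. On the event $\{\tau<t\}$, one of
these differences has modulus $1$ at time $\tau$. We conclude that
\begin{align}\label{conv-S}
\sum_N\PP(\tau<t)<\infty\qquad\text{and}\qquad
S_p\approx\sigma_p\quad(2\le p\le8)\,.
\end{align}
From now on, a relation $Y\approx0$ only has to be checked up to time $\tau$,
where \eqref{apriori} is available.

\section{The isolated eigenvector}\label{sec-isolated}

\subsection{The principal component as a martingale}

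Let $m_s:=\exp(-\frac12\int_0^sS_2)$. This process is $\Lambda$-measurable,
and $m\approx\sqrt f$ by \eqref{sigma} and \eqref{conv-S}. Variation of
constants in \eqref{eq-x} gives
\begin{align}\label{def-M}
x_j=m\Big(1+\frac M{\sqrt N}\Big)\,,\qquad
M_s:=\int_0^s\frac1m\sum_kr_kx_k\,dW_{jk}\,.
\end{align}
The process $M$ is a local martingale, also after the filtration is enlarged
by $\Lambda$, with bracket
\begin{align*}
V_s=\int_0^s\frac T{m^2}\,,\qquad\text{where}\quad T:=\sum_ku_kr_k^2\,.
\end{align*}
On $[0,t]$, $|1+M/\sqrt N|$ is bounded by the $\Lambda$-measurable variable
$1/m_t$. Hence $[M_t]=0$, that is,
\begin{align}\label{centered}
[x_j(t)]=m_t\qquad\text{and}\qquad
\sqrt N\,\big(x_j(t)-[x_j(t)]\big)=m_tM_t\,.
\end{align}
Before time $\tau$ we have $m\ge1/C$ and $T\le r_*^2\le CN^{1/4}$. So
$M/\sqrt N\approx0$ by (a), and
\begin{align}\label{conv-x}
x_j\approx\sqrt f\,.
\end{align}
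With (b), this proves the first assertion of Theorem \ref{thm-clt}. It remains
to find the limit of $V_t$.

\subsection{One equation for the transverse components}

Since $B$ and $W$ are independent, $dT=\sum_kr_k^2\,du_k+\sum_ku_k\,d(r_k^2)$.
We insert \eqref{eq-u}, and \eqref{eq-r} with $p=2$. The exchange with the
index $j$ in \eqref{eq-u} contributes the drift
$u_jS_4-\frac1N\sum_ku_kr_k^4$. The last term of \eqref{eq-r} contributes
$\frac8N\sum_ku_kr_k^4$. In the remaining double sums we collect the
coefficient of $u_k$, using \eqref{key}:
\begin{align*}
\frac1N\sum_{k\ne l}u_k\,r_k^2r_l^2
\Big(\frac{r_l^2-r_k^2}{(r_k-r_l)^2}+\frac{2r_k}{r_k-r_l}\Big)
=\frac1N\sum_{k\ne l}u_k\,r_k^2r_l^2
=S_2T-\frac1N\sum_ku_kr_k^4\,.
\end{align*}
Once more the denominators have cancelled. Altogether,
\begin{align}\label{eq-T}
dT=(S_2T+u_jS_4)\,ds+\frac6N\sum_ku_kr_k^4\,ds+dL\,,
\end{align}
with the martingale part
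\begin{align*}
dL=\frac2{\sqrt N}\Big(&\sqrt2\sum_ku_kr_k^3\,(dB_k-dB_j)
-\sum_kx_jx_kr_k^3\,dW_{jk}\\
&+\sum_{k<l}x_kx_l\,r_kr_l(r_k+r_l)\,dW_{kl}\Big)\,.
\end{align*}
The coefficients are bounded near $s=0$, where $T\le r_*^2(1-u_j)$ tends to
$0$. So \eqref{eq-T} holds from $s=0$ on, with $T_0=0$.

As $u_j+\sum_ku_k=1$, the bracket of $L$ grows at a rate at most $Cr_*^6/N$,
which is $O(N^{-1/4})$ before time $\tau$. This is the reason for going up to
$p=8$. Likewise $\frac6N\sum_ku_kr_k^4=O(N^{-1/2})$. Multiplication by
$m^2\le1$ removes the term $S_2T$ from \eqref{eq-T}. By (a), \eqref{conv-S},
\eqref{conv-x} and \eqref{sigma}, we get
\begin{align*}
m^2T\approx\int_0^\cdot m^2u_jS_4\approx\int_0^\cdot f^2\sigma_4
=\kappa_4\,q+\kappa_3^2\,q^2\,.
\end{align*}
Since $m^2\approx f$ and $\dot q=f^{-2}$, it follows that
\begin{align}\label{conv-V}
T\approx h:=\frac{\kappa_4\,q+\kappa_3^2\,q^2}f\,,\qquad
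V\approx\bar V:=\int_0^\cdot\frac hf
=\frac{\kappa_4\,q^2}2+\frac{\kappa_3^2\,q^3}3\,.
\end{align}

\subsection{The Gaussian limit}

We apply the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY} in the
filtration enlarged by $\Lambda$, extending the probability space if needed.
It gives $M_t=b(V_t)$, where $b$ is a standard Brownian motion independent of
the initial $\sigma$-field, hence of $\Lambda$. For $\delta,\varepsilon>0$,
\begin{align*}
\PP\big(|M_t-b(\bar V_t)|>\delta\,\big|\Lambda\big)
\le\PP\big(|V_t-\bar V_t|>\varepsilon\,\big|\Lambda\big)
+\PP\Big(\sup_{|y-\bar V_t|\le\varepsilon}|b(y)-b(\bar V_t)|>\delta\Big)\,.
\end{align*}
The first term tends to $0$ almost surely, by \eqref{conv-V} and (b). The
second does not depend on $N$ and vanishes as $\varepsilon\to0$. Almost
surely, the conditional law of $M_t$ therefore tends to the centered Gaussian
law with variance $\bar V_t$. Finally, $m_t$ is $\Lambda$-measurable and tends
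to $\sqrt{f(t)}$ almost surely, and $f(t)\bar V_t=\gamma(t)$. In view of
\eqref{centered}, Theorem \ref{thm-clt} is proved. \qed

\subsection{Factor model and complex matrices}

If $A$ has bounded rank and fixed nonzero eigenvalues, of which $a$ is a
simple one, then $\kappa_p=a^{-p}$. For $t<a^2$ the overlap tends to
$\sqrt{1-t/a^2}$, and the variance is
\begin{align*}
\gamma(t)=\frac{t^2\,(3a^2-t)}{6a^2\,(a^2-t)^2}\,.
\end{align*}

The proof also applies to a complex Hermitian Brownian motion, normalized by
$\E|H_t(kl)|^2=t/N$, when the phase of $|\psi_j^s\rangle$ is the one given by
the eigenvector flow \cite[(2.5)]{BY}. Then $u_k=|x_k|^2$, the $W_{kl}$ are
complex, and $\sqrt{2/N}$ becomes $\sqrt{1/N}$ in \eqref{dyson}. The drifts in
\eqref{dyson}--\eqref{eq-u} are unchanged, so only the negligible terms of
\eqref{eq-S} and \eqref{eq-T} are affected, and they obey the same bounds. The
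real and imaginary parts of $M$ are orthogonal, each with bracket $V/2$, so
that $b$ is now a planar Brownian motion. The limit is the rotation invariant
complex Gaussian law with $\E|Z|^2=\gamma(t)$.

\section{Overlaps with the bulk}\label{sec-bulk}

In this section $a_j$ may lie anywhere in the spectrum, and Hypothesis
\ref{hyp} is not assumed. The next statement is the limit of the local density
of states given in \cite[Section 3.2]{ABB}; see also \cite{P,S,AB,No}. The
proof is the method of characteristics of \cite{SW}, in its easiest form: far
from the real axis and along straight lines. The equation for the full
resolvent also appears in \cite{BP}.

\begin{theorem}\label{thm-bulk}
Suppose that $a_j\to a\in\R$, and that the spectral distribution of $A$
converges weakly to a probability measure $\mu_A$, with Stieltjes transform
$g(\theta)=\int(\theta-x)^{-1}\mu_A(dx)$. Fix $t>0$. Almost surely,
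$\frac1N\sum_k\delta_{\lambda_k(t)}$ converges weakly to a probability measure
$\mu_t$, while $\sum_ku_k(t)\delta_{\lambda_k(t)}$ and
$\sum_k[u_k(t)]\delta_{\lambda_k(t)}$ converge weakly to a probability measure
$\nu_t$. These limits are deterministic, and their Stieltjes transforms $G$
and $U$ satisfy
\begin{align}\label{GU}
G(z)=g\big(z-tG(z)\big)\,,\qquad U(z)=\frac1{z-a-tG(z)}\,,\qquad\Im z>0\,.
\end{align}
\end{theorem}

\begin{proof}
Let $\Phi_s(\theta):=\theta+sg(\theta)$, and fix $\theta$ with
$\Im\theta>1+t$. For $s\le t$, the matrix $R:=(\Phi_s(\theta)-X_s)^{-1}$ has
norm at most $1$. With $\tr$ the normalized trace, It\^o's formula reads
\begin{align*}
dR=R\,dH\,R+\big(\tr R-g(\theta)\big)R^2\,ds+\tfrac1NR^3\,ds\,.
\end{align*}
The martingale parts of $\tr R$ and of $\langle\psi_j^0|R|\psi_j^0\rangle$
have brackets $O(1/N)$. By (a) and Gronwall's lemma, $\tr R\approx g(\theta)$.
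The same equation then gives
$\langle\psi_j^0|R|\psi_j^0\rangle\approx1/(\theta-a)$. By (b), these two
bounded quantities and their conditional means converge almost surely at time
$t$, for all $\theta$ in a countable dense set. Any vague limit points of our
measures thus have Stieltjes transforms which satisfy, respectively,
\begin{align}\label{char}
G(\Phi_t(\theta))=g(\theta)\,,\qquad U(\Phi_t(\theta))=\frac1{\theta-a}\,,
\qquad\Im\theta>1+t\,.
\end{align}
This determines the limit points, and letting $\theta\to i\infty$ shows that
they have mass one. For $z=\Phi_t(\theta)$ we have $\theta=z-tG(z)$, so
\eqref{GU} follows by analytic continuation.
\end{proof}

The measure $\mu_t$ is the free convolution of $\mu_A$ with a semicircle law,
and by Biane \cite{B} the function $G$ extends continuously to the real axis.
Write $G(\lambda+i0)=v(\lambda,t)-i\pi\rho(\lambda,t)$, so that
$\rho(\cdot,t)$ is the density of $\mu_t$. By Stieltjes inversion, $\nu_t$ has
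the density $w\rho$ on the open set where $\lambda-tG(\lambda+i0)\ne a$, which
contains $\{\rho>0\}$. Here
\begin{align}\label{def-w}
w(\lambda,t)=\frac t{(\lambda-t\,v(\lambda,t)-a)^2+\pi^2t^2\rho(\lambda,t)^2}
\end{align}
is the overlap profile of \cite{ABB}. It is obtained here, as it is there,
from the weak limit of the local density. It describes $N[u_k(t)]$ averaged
over macroscopic windows of the spectrum, and we make no claim about a single
index $k$.

\appendix

\section{The critical time and the integral form of the variance}

In \cite{ABB}, the central limit theorem is stated up to the time $t_c$ at
which the limiting spike $\ell(s)$, defined by $\ell(0)=a$ and
$\dot\ell=\int\rho(\lambda,s)(\ell-\lambda)^{-1}d\lambda$, meets the support
of $\rho(\cdot,s)$. The variance is given as
\begin{align}\label{abb}
\int_0^t\exp\Big(-\int_s^t\!\int_\R
\frac{\rho(\lambda,s')\,d\lambda}{(\ell(s')-\lambda)^2}\,ds'\Big)
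\int_\R\frac{w(\lambda,s)\rho(\lambda,s)\,d\lambda}{(\ell(s)-\lambda)^2}\,ds\,,
\end{align}
where $w\rho$ is the limiting density of the transverse overlaps. We check
that $t_c=1/\kappa_2$ and that \eqref{abb} equals $\gamma(t)$. We work in the
situation described after Hypothesis \ref{hyp}, so that $a$ lies outside the
support of $\mu_A$.

Fix $0<s<1/\kappa_2$, let $G$ and $U$ refer to time $s$, and set
$\ell(s):=\Phi_s(a)=a+sg(a)$. Then
\begin{align*}
\Phi_s(a+y)=\ell+f\,y+s\kappa_3\,y^2-s\kappa_4\,y^3+O(y^4)\,,
\end{align*}
so $\Phi_s$ has an analytic inverse near $\ell$, which is real on the real
axis. For all $\eta>0$ we have $\Im\Phi_s(a+i\eta)\ge\eta f(s)>0$. The
identities \eqref{char} therefore extend to $\theta=a+i\eta$, and hence
$G=g\circ\Phi_s^{-1}$ and $U=1/(\Phi_s^{-1}-a)$ near $\ell$. Inverting the
series gives
\begin{align}
G(\ell+\zeta)&=g(a)-\frac{\kappa_2}f\,\zeta+O(\zeta^2)\,,\label{exp-G}\\
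U(\ell+\zeta)&=\frac f\zeta+\frac{s\kappa_3}f
-\Big(\frac{s\kappa_4}{f^2}+\frac{s^2\kappa_3^2}{f^3}\Big)\zeta+O(\zeta^2)\,.
\label{exp-U}
\end{align}
Since $G$ is real on the real axis near $\ell(s)$, this point lies outside the
support of $\mu_s$. By \eqref{exp-G} we have $\dot\ell=g(a)=G(\ell)$, so
$\ell$ is the limiting spike, and
\begin{align*}
\int_\R\frac{\rho(\lambda,s)\,d\lambda}{(\ell(s)-\lambda)^2}
=\frac{\kappa_2}{f(s)}\,.
\end{align*}
This diverges as $s\uparrow1/\kappa_2$. The distance from $\ell(s)$ to the
support then tends to $0$, which shows that $t_c=1/\kappa_2$.

By \eqref{GU} we have $z=\Phi_s(z-sG(z))$, so the equation
$\lambda-sG(\lambda+i0)=a$ forces $\lambda=\ell$. With \eqref{def-w} and
\eqref{exp-U}, this gives $\nu_s=f\delta_\ell+w\rho\,d\lambda$. As
$u_j(s)\to f(s)>0$ and $\nu_s$ has no other atom, $\lambda_j(s)\to\ell(s)$.
Thus $w\rho\,d\lambda$ is indeed the weak limit of
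$\sum_{k\ne j}[u_k(s)]\delta_{\lambda_k(s)}$. The coefficient of $\zeta$ in
\eqref{exp-U} now shows that
\begin{align*}
\int_\R\frac{w(\lambda,s)\rho(\lambda,s)\,d\lambda}{(\ell(s)-\lambda)^2}
=\frac{s\kappa_4}{f(s)^2}+\frac{s^2\kappa_3^2}{f(s)^3}=h(s)\,,
\end{align*}
with $h$ as in \eqref{conv-V}. The exponential in \eqref{abb} is $f(t)/f(s)$,
so \eqref{abb} equals $f(t)\int_0^th/f=\gamma(t)$.

\begin{thebibliography}{99}

\bibitem{AB} R. Allez and J.-P. Bouchaud, \emph{Eigenvector dynamics under
free addition}, arXiv:1301.4939.

\bibitem{ABB} R. Allez, J. Bun and J.-P. Bouchaud, \emph{The eigenvectors of
Gaussian matrices with an external source}, arXiv:1412.7108.

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An
Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{BWZ} Z. Bao, D. Wang and Y. Zhu, \emph{Eigenvector distribution of
random matrices under critical finite-rank deformations}, arXiv:2605.30779.

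\bibitem{BCH} B. Bhattacharya, A. Chakrabarty and R. S. Hazra, \emph{Outlier
eigenvalues and eigenvectors of generalized Wigner matrices with finite-rank
perturbations}, arXiv:2601.10204.

\bibitem{B} P. Biane, \emph{On the free convolution with a semi-circular
distribution}, Indiana Univ. Math. J. 46 (1997), 705--718.

\bibitem{BP} J.-P. Bouchaud and M. Potters, \emph{Two short pieces around the
Wigner problem}, arXiv:1809.02205.

\bibitem{BY} P. Bourgade and H.-T. Yau, \emph{The eigenvector moment flow and
local quantum unique ergodicity}, Comm. Math. Phys. 350 (2017), 231--278;
arXiv:1312.1301.

\bibitem{Bru} M.-F. Bru, \emph{Diffusions of perturbed principal component
analysis}, J. Multivariate Anal. 29 (1989), 127--136.

\bibitem{C} M. Capitaine, \emph{Additive/multiplicative free subordination
property and limiting eigenvectors of spiked additive deformations of Wigner
matrices and spiked sample covariance matrices}, J. Theoret. Probab. 26
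(2013), 595--648.

\bibitem{CD} M. Capitaine and C. Donati-Martin, \emph{Non universality of
fluctuations of outlier eigenvectors for block diagonal deformations of Wigner
matrices}, arXiv:1807.07773.

\bibitem{D} F. J. Dyson, \emph{A Brownian-motion model for the eigenvalues of
a random matrix}, J. Math. Phys. 3 (1962), 1191--1198.

\bibitem{No} N. Noiry, \emph{Spectral measures of spiked random matrices},
arXiv:1903.11731.

\bibitem{P} L. A. Pastur, \emph{On the spectrum of random matrices}, Theoret.
Math. Phys. 10 (1972), 67--74.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, 1999.

\bibitem{RS} L. C. G. Rogers and Z. Shi, \emph{Interacting Brownian particles
and the Wigner law}, Probab. Theory Related Fields 95 (1993), 555--570.

\bibitem{S} D. Shlyakhtenko, \emph{Random Gaussian band matrices and freeness
with amalgamation}, Int. Math. Res. Not. (1996), no. 20, 1013--1025.

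\bibitem{SW} P. von Soosten and S. Warzel, \emph{Non-ergodic delocalization in
the Rosenzweig--Porter model}, arXiv:1709.10313.

\end{thebibliography}

\end{document}
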